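# Sharp Mean Square Error Bounds for Causal Inference Trees: The Price of Dimension, Weak Overlap and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal inference tree (CIT) estimates a treatment effect by comparing sample means within strata chosen from the same data. Su et al. (2012) stated a mean square consistency theorem for this estimator that does not depend on the splitting algorithm. We replace it with a finite-sample bound of exact order. Suppose that there are $p\ge2$ covariates, the propensity lies in $[\eta,1-\eta]$, the outcomes have $q>2$ moments, and each terminal node holds at least $k$ subjects from each treatment group. Let $\alpha$ and $\beta$ be the smaller and the larger of $p$ and $1/\eta$. The integrated squared estimation error, maximized over all such trees, has expectation at most of order $\alpha\beta^{2/q}(\log\beta)/k$, for every covariate distribution and every sample size. A matching lower bound shows that each factor is needed. As consequences, we obtain consistency without continuity, shrinking nodes or logarithmic node sizes, and we justify likelihood splitting with AIC or BIC pruning for additive outcome models. We also show that the original theorem fails if the propensity is only assumed to lie strictly between zero and one.

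**Keywords:** causal inference, facilitating score, heavy tails, observational study, overlap, recursive partitioning

## 1. Introduction

Stratification is a basic way of adjusting for covariates in an observational study (Rosenbaum and Rubin, 1983). Recursive partitioning (Breiman et al., 1984) lets the data choose the strata, and this creates two sources of error. Confounding and effect modification may remain within a stratum. In addition, the search may select strata whose sample means are unrepresentative.

Su et al. (2012) addressed the first source through the facilitating score and the causal inference tree. Their Theorem 5 asserts mean square consistency for any tree whose nodes shrink in diameter and contain many more than $\log n$ observations, assuming continuity, positivity and slightly more than two moments. It gives no rate. The authors point out that the diameter condition is unattractive and that their splitting and pruning rules lack a theory.

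The second source can be removed by estimating the means on a separate sample (Athey and Imbens, 2016; Wager and Athey, 2018; Bladt and Lemvig, 2026). Without sample splitting, one needs bounds that hold over many partitions at once, as in Nobel (1996). The closest earlier result is that of Wager and Walther (2015). They bound the largest squared error of a node mean by a multiple of $\log(n/k)\{\log(pk)+\log\log n\}/k$, assuming bounded outcomes, balanced splits, and a covariate density bounded above and below.

For integrated error, Cattaneo, Klusowski, and Yu (2025) obtain the order $2^D\log^4(n)\log(np)/n$ for causal trees of depth $D$, in a randomized experiment with constant effects and subexponential noise. Xu, Ghosh, and Tan (2026) obtain an estimation term $K\log(np)/n$ for least squares trees with $K$ terminal nodes and sub-Gaussian noise. Under heavy tails their rates lose a power of $n$, which they attribute to the use of node averages. These bounds all carry logarithms of $n$, and none describes the effect of weak overlap.

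In this article we determine the worst-case estimation error as a function of node size, dimension and overlap, under the moment condition of Su et al. (2012). For fixed dimension and overlap it is of order $1/k$, the order of the variance of a single mean of $k$ observations. Thus, for trees with about $n/k$ terminal nodes, neither logarithms of $n$ nor a heavy-tail loss in $n$ appear. Heavy tails instead cost a power of the dimension or of the inverse overlap.

Section 2 sets up the problem. Section 3 states the main theorem and its consequences, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Causal Effects and Their Tree Estimates

We first give the assumptions and then separate the two sources of error.

### 2.1 Causal Inference

Let $X\in\mathbb R^p$ have an arbitrary distribution $P$. We take $p\ge2$; a single covariate is covered by adding a constant one. Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1$ the potential outcomes, and $Y=Y_T$. The data are $n$ independent copies of $(X,T,Y)$. Write
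$$e(x)=\Pr(T=1\mid X=x),\qquad \mu_t(x)=E(Y_t\mid X=x),\qquad \Delta=\mu_1-\mu_0 .$$
Throughout we assume that $T$ is independent of $(Y_0,Y_1)$ given $X$, that $0<e(X)<1$, and that
$$\|Y_0\|_q\le M,\quad \|Y_1\|_q\le M\qquad\text{for some } 2<q\le\infty,\ M>0. \tag{1}$$
Where stated, we also assume the overlap condition
$$\eta\le e(X)\le1-\eta\qquad\text{for some }0<\eta\le1/2. \tag{2}$$

Following Su et al. (2012), a vector $\mathbf a(X)$ is a *weak facilitating score* if $X$ and $T$ are independent given $\mathbf a(X)$ and $\Delta(X)=E\{Y_1-Y_0\mid\mathbf a(X)\}$. Both $e$ and $\Delta$ are then functions of $\mathbf a$.

### 2.2 Estimation and Approximation Errors

A tree $\mathcal T$ partitions $\mathbb R^p$ by successive splits of the form $x_j\le c$. Sums over $\tau$ run over its terminal nodes. Let $\bar y_{\tau t}$ be the sample mean of group $t$ in $\tau$, and let $m_{\tau t}=E(Y\mid X\in\tau,T=t)$. The CIT estimate and its population counterpart are
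$$\widehat\Delta_\tau=\bar y_{\tau1}-\bar y_{\tau0},\qquad D_\tau=m_{\tau1}-m_{\tau0}.$$

**Definition 1** *The class $\mathbb T_k$ consists of all trees in which each terminal node contains at least $k$ treated and at least $k$ control observations.*

The risk, the approximation error and the estimation error of a tree are
$$R=\sum_\tau\int_\tau(\widehat\Delta_\tau-\Delta)^2dP,\qquad A=\sum_\tau\int_\tau(D_\tau-\Delta)^2dP,\qquad V=\sum_\tau P(\tau)(\widehat\Delta_\tau-D_\tau)^2 .$$
When (2) is not assumed, we use the weighted versions
$$R^\circ=\sum_\tau\int_\tau e(1-e)(\widehat\Delta_\tau-\Delta)^2dP,\qquad V^\circ=\sum_{t=0}^1\sum_\tau\Pr(X\in\tau,T=t)(\bar y_{\tau t}-m_{\tau t})^2 .$$

Nodes of probability zero are omitted from these sums, and a supremum over an empty class is zero. Suprema over trees can be restricted to rational cutpoints, so they are measurable. The letters $c,C$ denote positive absolute constants that may change between appearances, while $c_q,C_q$ depend only on $q$.

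## 3. Mean Square Error of Causal Inference Trees

We begin with the estimation error. We then add the approximation error to obtain consistency, first for arbitrary trees and then for the CIT algorithm.

### 3.1 The Exact Order of the Estimation Error

Define
$$\alpha=\min(p,1/\eta),\qquad\beta=\max(p,1/\eta),\qquad\Gamma=\alpha\,\beta^{2/q}\log\beta .$$

**Theorem 2** *Let $n$ and $k$ be positive integers.*

*(i) Under (1) and (2),*
$$E\sup_{\mathcal T\in\mathbb T_k}V(\mathcal T)\le C_qM^2\,\frac{\Gamma}{k}. \tag{3}$$
*Without (2),*
$$E\sup_{\mathcal T\in\mathbb T_k}V^\circ(\mathcal T)\le C_qM^2\,\frac{p^{2/q}\log p}{k}. \tag{4}$$

*(ii) Let $q<\infty$, $k\ge\Gamma$ and $n\ge C\beta k$. Some distribution satisfying (1) and (2) has*
$$E\sup_{\mathcal T\in\mathbb T_k}V(\mathcal T)\ge c_qM^2\,\frac{\Gamma}{k}.$$

The two parts are proved in Appendices A and B. Since the supremum is inside the expectation, (3) covers every rule for splitting, pruning or selecting a tree in $\mathbb T_k$. By convexity it also covers averages of such trees.

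The classes $\mathbb T_k$ decrease in $k$. Hence, for fixed $M$ and $q<\infty$ and for $n\ge2C\beta\max(k,\Gamma)$, the worst-case estimation error tends to zero **if and only if** $k/\Gamma\to\infty$. Three cases are listed below.

| Held fixed | Worst-case order when $k\ge\Gamma$ |
|---|---|
| $p$ and $\eta$ | $1/k$ |
| $\eta$ | $p^{2/q}\log(p)/k$ |
| $p$ | $\eta^{-2/q}\log(1/\eta)/k$ |

With bounded outcomes and fixed overlap, $k/\log p\to\infty$ suffices. With finitely many moments, a guarantee covering all trees requires $k$ to grow as a power of $p$.

### 3.2 Consistency

Let $E_\tau$, $\mathrm{Var}_\tau$ and $\mathrm{Cov}_\tau$ refer to $P(\cdot\mid\tau)$. Put $\pi_\tau=E_\tau e$ and $H_f=\sum_\tau P(\tau)\mathrm{Var}_\tau(f)$.

**Proposition 3** *Every $\mathcal T\in\mathbb T_k$ satisfies $|\sqrt R-\sqrt A|\le\sqrt V$ and*
$$A=H_\Delta+\sum_\tau P(\tau)\left\{\frac{\mathrm{Cov}_\tau(e,\mu_1)}{\pi_\tau}+\frac{\mathrm{Cov}_\tau(e,\mu_0)}{1-\pi_\tau}\right\}^2. \tag{5}$$
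*Under (2), $A\le H_\Delta+4\eta^{-2}M^2H_e^{1-2/q}$.*

The covariance form of the confounding bias is known; see, for example, Yi and Bradic (2026). Combined with (3), it gives rates. Fix $p$ and $\eta$, and suppose that $\Delta$ is Hölder of order $r\le1$ and that the Hölder orders of $e$ and of each $\mu_t$ add up to at least $r$. Any tree in $\mathbb T_k$ whose nodes have diameter $O\{(k/n)^{1/p}\}$ within the support has $A=O\{(k/n)^{2r/p}\}$. With $k\asymp n^{2r/(2r+p)}$, its risk has the usual nonparametric order $n^{-2r/(2r+p)}$, with no logarithm and no sample splitting.

For consistency alone, the nodes need only become homogeneous in the facilitating score. In the asymptotic statements below, the distribution is fixed and the estimate is set to zero if $\mathbb T_{k_n}$ is empty. That event has vanishing probability when $k_n=o(n)$.

**Corollary 4** *Let $k_n\to\infty$ with $k_n=o(n)$, and let $\mathcal T_n\in\mathbb T_{k_n}$ be chosen in any way. Draw a new $X$ from $P$, and then draw $X'$ from $P$ conditioned on the terminal node containing $X$. Suppose that $\mathbf a(X')-\mathbf a(X)\to0$ in probability for some weak facilitating score $\mathbf a$. Then $ER^\circ(\mathcal T_n)\to0$. Under (2), also $ER(\mathcal T_n)\to0$.*

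No continuity is assumed. Shrinking diameters are the special case $\mathbf a(x)=x$.

**Remark** Su et al. (2012) impose a total node size of at least $m$, where $m/\log n\to\infty$. Under (2) this puts the tree in $\mathbb T_{\lfloor\eta m/2\rfloor}$, except with probability at most $2(n+1)^{2p}\exp(-\eta m/8)$. To see this, condition on the covariates and apply Chernoff's bound to each subset cut out by a box. The exceptional probability is smaller than every power of $n$. By Hölder's inequality the event contributes negligibly to the risk, with the mean of an empty group taken as zero.

Their Theorem 5 claims unweighted consistency at a new observation without (2). Its target is $E(Y_1-Y_0\mid\mathbf a=\bar{\mathbf a}_\tau)$, where $\bar{\mathbf a}_\tau$ is the node average of the score. For unbounded outcomes, some weighting or overlap condition is in fact needed.

**Proposition 5** *There are a distribution and a sequence of trees with the following properties. The outcomes have all moments, $0<e<1$, and $e,\mu_0,\mu_1$ are continuous on the predictor space. Every node has at least $n^{1/3}$ observations. With probability tending to one, each node has that many from each group, and the largest node diameter tends to zero in probability. Yet $ER\to\infty$. The mean square error also diverges for the target of Su et al. (2012) with $\mathbf a=(e,\Delta)$.*

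These three results are proved in Appendix C.

### 3.3 Likelihood Splitting and Pruning

CIT fits in each node a Bernoulli model for $T$ and a normal model for $Y$, with two group means and a common variance. Let $l_\tau$ be the maximized log-likelihood. To keep it finite, we restrict the variance to be at least an arbitrary fixed $\sigma_0^2>0$.

A split is allowable if both children retain at least $k_n$ observations from each group. Every node that has an allowable split is divided by one maximizing $LRT=2(l_{\tau_L}+l_{\tau_R}-l_\tau)$. The final tree is a rooted subtree minimizing $\sum_\tau(-2l_\tau+4\lambda_n)$. The choices $\lambda_n=2$ and $\lambda_n=\log n$ give AIC and BIC.

**Theorem 6** *Suppose that $\mu_t(x)=\sum_j\mu_{tj}(x_j)$ for $t=0,1$, with square integrable components. Let $k_n\to\infty$, $k_n=o(n)$ and $0\le\lambda_n=o(n)$. Then the final tree satisfies $ER^\circ\to0$. Under (2), also $ER\to0$.*

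The propensity may have any form, and the normal model may be wrong. The proof in Appendix D combines (4) with the comparison to decision stumps that Klusowski and Tian (2024) use for CART. Consistency of random forests in additive models goes back to Scornet, Biau, and Vert (2015).

## 4. Discussion

Theorem 2 gives the node size needed to protect a stratified comparison against any search over trees. That size does not depend on $n$, and it depends symmetrically on the dimension and the inverse overlap.

Several limitations remain. First, the lower bound concerns the estimation error of the worst tree under an unfavorable discrete design, so a particular algorithm or design may do better. Second, bounds based on the number of terminal nodes can be smaller than (3) when that number is far below $n/k$. Third, an integrated bound does not guarantee accuracy in every stratum, a distinction stressed by Cattaneo, Klusowski, and Yu (2025). Finally, Theorem 6 does not cover nonadditive outcomes or tree selection by a test sample.

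## Appendix A. Proof of Theorem 2(i).

The main step is Lemma 8, which shows that no tree has many nodes with large standardized errors. We then divide the outcome by magnitude, using the fact that large outcomes can dominate only a few nodes.

Let $\mathcal F_D$ be the class of functions into $[-1,1]$ that are constant on the terminal nodes of some tree with at most $D$ terminal nodes. Fix points $x_i$ and numbers $a_i$ with $\sum a_i^2=1$. Let $\xi_i$ be independent uniform signs, and put
$$Q=\sum_ia_i^2\delta_{x_i},\qquad S(f)=\sum_i\xi_ia_if(x_i).$$

**Lemma 7** *There is an absolute $C_0\ge1$ such that, for $D\ge1$, $0<\rho\le2$ and $u\ge0$, with probability at least $1-2\exp(-u)$,*
$$\sup\{S(f)^2:f\in\mathcal F_D,\ Qf^2\le\rho^2\}\le C_0\rho^2\{D\log(4p/\rho^2)+u\}.$$

*Proof.* There are at most $(4p)^D$ choices of tree shape and splitting variables. Fix one, with $l\le D$ terminal nodes. The assignment of $m$ given points to these nodes is determined by the node counts $m_\tau$. Indeed, the counts give the number of points going left at each split, and that number identifies the points.

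There are thus at most $\binom{m+l}{l}\le\{3(1+m/l)\}^l$ assignments. For each, comparison of the values of $f$ with $m$ given thresholds produces at most $\prod_\tau(m_\tau+1)\le(1+m/l)^l$ patterns. At $m=8l$ the total is at most $243^l<2^m$. The subgraphs therefore have VC dimension below $8l$.

A class bounded by one whose subgraphs have VC dimension at most $v$ has $L_2(Q)$ covering numbers at most $(C/\epsilon)^{Cv}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Hence
$$\log N(\epsilon,\mathcal F_D,L_2(Q))\le CD\log(2p/\epsilon),\qquad 0<\epsilon\le2.$$
The process $S$ has sub-Gaussian increments in $L_2(Q)$, and the index set contains zero. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) now gives, with the stated probability,
$$\sup|S(f)|\le C\int_0^\rho\sqrt{D\log(4p/\epsilon)}\,d\epsilon+C\rho\sqrt u .$$
Evaluating the integral proves the lemma. ∎

For independent copies $(X_i,Z_i)$ of $(X,Z)$ with $EZ^2<\infty$, and a real $K\ge1$, define
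$$W_Z(\tau)=\sum_iZ_i^21_\tau(X_i)+nE\{Z^21_\tau(X)\},$$
$$z_Z(\tau)=\frac{\left[\sum_iZ_i1_\tau(X_i)-nE\{Z1_\tau(X)\}\right]^2}{W_Z(\tau)+W_Z(\mathbb R^p)/K},$$
where $0/0=0$.

**Lemma 8** *For every $s\ge1$, with suprema over all trees having at most $K$ terminal nodes,*
$$E\sup\sum_\tau\{z_Z(\tau)-Cp\log(ps)\}_+\le CK/s, \tag{6}$$
$$E\sup\sum_\tau z_Z(\tau)\le CK\log p. \tag{7}$$

*Proof.* We first prove both bounds for $z_\tau=S(1_\tau)^2/\{Q(\tau)+1/K\}$.

*Step 1: large values.* Any $l$ terminal nodes of a tree are also terminal nodes of a tree with at most $3pl$ terminal nodes. To construct it, keep only the $l-1$ splits that have selected nodes on both sides. Each of the resulting $l$ cells contains one selected node, which can be isolated by at most $2p$ further splits.

For $j\ge0$, let class $j$ consist of the terminal nodes with $2^j\le KQ(\tau)+1<2^{j+1}$. It has at most $K_j=2^{1-j}K$ members. For an integer $1\le l\le K_j$, let $z^*_{jl}$ be the supremum over trees of the $l$th largest $z_\tau$ in class $j$, taken as zero if there is none.

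Given a tree, set $f=\operatorname{sign}S(1_\tau)$ on the $l$ nodes of class $j$ with the largest $z_\tau$, and $f=0$ elsewhere. Then $f\in\mathcal F_{3pl}$ and $Qf^2\le\rho^2:=4l/K_j$. If $z_{(l)}$ is the smallest of these $l$ values, then
$$S(f)^2\ge l^2z_{(l)}2^j/K=l\rho^2z_{(l)}/2.$$
Put $C_1=12C_0$. By Lemma 7, with probability at least $1-2\exp(-u)$,
$$z^*_{jl}\le\tfrac12C_1p\{\log(pK_j/l)+u\}.$$
Integration gives $E\exp\{z^*_{jl}/(C_1p)\}\le3\sqrt{pK_j/l}$. Summing over $l$ and $j$,
$$E\sup\sum_\tau\exp\{z_\tau/(C_1p)\}\le24\sqrt p\,K .$$
Now use $(z-\lambda)_+\le C_1p\exp\{(z-\lambda)/(C_1p)\}$ with $\lambda=2C_1p\log(ps)$. This proves the analogue of (6).

*Step 2: moderate values.* Put $\lambda=2C_1p\log p$ and $\tilde z_\tau=\min(z_\tau,\lambda)$. Let $r=2C_0\{K\log(4p\lambda)+u\}$, so that $r\ge K$. Suppose some tree has $\Sigma:=\sum_\tau\tilde z_\tau\ge r$. Then $\rho^2:=r/(\lambda K)$ lies in $[1/\lambda,1]$. The function
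$$f=\sqrt{r/\Sigma}\,\sum_\tau\operatorname{sign}S(1_\tau)\left[\frac{\tilde z_\tau}{\lambda\{KQ(\tau)+1\}}\right]^{1/2}1_\tau$$
belongs to $\mathcal F_K$ and satisfies $Qf^2\le\rho^2$ and $S(f)^2\ge\Sigma\rho^2\ge r\rho^2$. By Lemma 7 this event has probability at most $2\exp(-u)$. Hence $E\sup\sum_\tau\tilde z_\tau\le CK\log p$. Adding the bound of Step 1 with $s=1$ proves the analogue of (7).

*Step 3: symmetrization.* We use convexity, in the spirit of Panchenko (2003). For $\lambda\ge0$, the map $(v,w)\mapsto(v^2/w-2\lambda)_+$ is jointly convex. By Jensen's inequality, $E\sup\sum_\tau\{z_Z(\tau)-2\lambda\}_+$ can only increase if each population term in $z_Z$ is replaced by the corresponding sum over an independent second sample.

Exchanging the $i$th observations of the two samples at random leaves the denominator unchanged and attaches a sign $\xi_i$ to their difference in the numerator. Also,
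$$\left\{\frac{(v-v')^2}{w+w'}-2\lambda\right\}_+\le\left(\frac{v^2}{w}-\lambda\right)_++\left(\frac{v'^2}{w'}-\lambda\right)_+.$$
Here $v=\sum_i\xi_iZ_i1_\tau(X_i)$ and $w=\sum_iZ_i^2\{1_\tau(X_i)+1/K\}$, and primes refer to the second sample. Given the data, $v^2/w$ equals $z_\tau$ with $a_i=Z_i/(\sum_jZ_j^2)^{1/2}$, or is zero if all $Z_i$ vanish. Step 1 now gives (6). Taking $\lambda=0$ and using Step 2 gives (7). ∎

We use Lemma 8 in the following form. Let $h_\tau\in[0,1]$ depend on the data and the tree, and suppose that $E\sup\sum_\tau h_\tau\le4K/s$. Then
$$E\sup\sum_\tau h_\tau z_Z(\tau)\le C\,\frac Ks\min(s,p)\log(ps). \tag{8}$$
For $s\le p$ this follows from (7). For $s>p$ it follows from (6) and $hz\le\lambda h+(z-\lambda)_+$.

Now fix a group $t$. We may assume $k\le n$. Put $K=n/k$, which bounds the number of terminal nodes of each tree in $\mathbb T_k$. Let $\omega_\tau\ge0$ be node weights with
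$$\sum_\tau\omega_\tau\le1,\qquad\eta\,\omega_\tau\le\Pr(X\in\tau,T=t). \tag{9}$$
For a function $\phi$, let $\varepsilon_\tau(\phi)$ be the sample mean of $\phi(Y)$ in group $t$ of node $\tau$ minus its population mean. Define
$$\|\phi\|_*^2=E\sup_{\mathbb T_k}\sum_\tau\omega_\tau\varepsilon_\tau(\phi)^2.$$

**Lemma 9** *If $|\phi|\le1$, then $\|\phi\|_*^2\le C\alpha\log(\beta)/k$. If also $E[\phi(Y)^21\{T=t\}]\le1/s$ for some $s\ge p$, then $\|\phi\|_*^2\le Cp\log(ps)/(\eta sk)$.*

*Proof.* Let $U=1\{T=t\}$, $Z=\phi(Y)U$ and $\zeta=z_Z+z_U$. In a given node, let $N\ge k$ be the count of group $t$. Put $\nu=n\Pr(X\in\tau,T=t)$, $N^*=\max(N,\nu)$ and $w=W_Z(\tau)+W_Z(\mathbb R^p)/K$.

Let $\theta$ be the population mean of $\phi(Y)$ in this node and group if $N\ge\nu$, and its sample mean otherwise. In both cases,
$$N^*\varepsilon_\tau=\Big[\sum_iZ_i1_\tau(X_i)-nE\{Z1_\tau(X)\}\Big]-\theta(N-\nu).$$
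The denominators of $z_Z$ and $z_U$ are both at most $N+\nu+2k\le4N^*$. Therefore
$$N^*\varepsilon_\tau^2\le2z_Z\,w/N^*+8\theta^2z_U\le8\zeta. \tag{10}$$

For the first claim, take $h_\tau=n\eta\omega_\tau/N^*$. By (9), $h_\tau\le1$ and $\sum_\tau h_\tau\le\eta K$. By (10), $\omega_\tau\varepsilon_\tau^2\le8h_\tau\zeta/(n\eta)$. Apply (8) with $s=1/\eta$, noting that $\log(p/\eta)\le2\log\beta$.

For the second claim, take $h_\tau=\min(1,w/k)$. Then $\sum_\tau h_\tau\le2W_Z(\mathbb R^p)/k$, which has expectation at most $4K/s$. We have $w/N^*\le4h_\tau$. Jensen's inequality gives $\nu\theta^2\le w$ if $N\ge\nu$, and $N\theta^2\le w$ otherwise. In either case $\theta^2\nu/N^*\le h_\tau$.

Multiplying the first inequality of (10) by $\nu/N^*$ yields $\nu\varepsilon_\tau^2\le8h_\tau\zeta$. Since $\omega_\tau\le\nu/(n\eta)$, the claim follows from (8). ∎

To finish, let $s_j=2^j\beta$ and write $y=\psi(y)+\sum_{j\ge0}\psi_j(y)$, where
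$$\psi(y)=y\,1\{|y|\le M\beta^{1/q}\},\qquad\psi_j(y)=y\,1\{Ms_j^{1/q}<|y|\le Ms_{j+1}^{1/q}\}.$$
If $q=\infty$, only $\psi$ is needed. The first part of Lemma 9 gives $\|\psi\|_*^2\le CM^2\Gamma/k$. By Markov's inequality, $\Pr\{T=t,\psi_j(Y)\ne0\}\le1/s_j$. The second part of the lemma and the identity $p/\eta=\alpha\beta$ give
$$\|\psi_j\|_*^2\le CM^2s_j^{2/q}\,\frac{p\log(ps_j)}{\eta s_jk}\le C(j+2)2^{-j(1-2/q)}\,\frac{M^2\Gamma}{k}.$$
The square roots are summable because $q>2$. Minkowski's inequality therefore yields
$$E\sup_{\mathbb T_k}\sum_\tau\omega_\tau(\bar y_{\tau t}-m_{\tau t})^2\le C_qM^2\Gamma/k.$$
Under (2), the weights $\omega_\tau=P(\tau)$ satisfy (9) for both groups, which proves (3). The weights $\omega_\tau=\Pr(X\in\tau,T=t)$ always satisfy (9) with $\eta=1/2$, which proves (4). ∎

## Appendix B. Proof of Theorem 2(ii).

We construct a tree that joins a rare atom having a large outcome to many atoms whose treated counts happen to be low.

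*A Poisson bound.* If $N$ is Poisson with mean $\lambda$ and $0<\gamma\le\lambda$, then
$$\Pr(N\le\lambda-\sqrt{\lambda\gamma})\ge\exp\{-16(\gamma+1)\}. \tag{11}$$
If $\lambda\le16(\gamma+1)$, the event $N=0$ suffices. Otherwise put $\theta=3\sqrt{\lambda(\gamma+1)}<\lambda$. Under mean $\lambda-\theta$, the event in (11) has probability at least $3/4$ by Chebyshev's inequality. The likelihood ratio has second moment $\exp(\theta^2/\lambda)$ under mean $\lambda$. Cauchy–Schwarz gives the lower bound $(9/16)\exp\{-9(\gamma+1)\}$, which implies (11).

*The distribution.* Set
$$d=\lfloor p/2\rfloor,\quad\gamma=\frac{\log\beta}{8q},\quad\lambda=\max(k/p,\gamma),\quad\delta=\sqrt{\lambda\gamma},\quad J=\lceil\exp(16)\beta^{2/q}\rceil .$$
In Case 1, where $k\ge p\gamma$, put $e_0=1/2$. In Case 2, where $k<p\gamma$, put $e_0=\eta$. Let $u_j$ be the coordinate vectors. A *block* consists of the following atoms.

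| Atom | Location | $n\times$ probability | Propensity |
|---|---|---|---|
| core | $0$ | $20k$ | $1/2$ |
| companion | $-u_1$ | $k/\eta$ | $\eta$ |
| filler $j$, $1\le j\le2d$ | $(J+1)u_j$ | $20k$ | $1/2$ |
| candidate $(g,r)$, $1\le g\le d$, $1\le r\le J$ | $ru_{2g-1}+(J+1-r)u_{2g}$ | $\lambda/e_0$ | $e_0$ |

The expected number of observations in a block is at most $C_2\beta k$ for an absolute $C_2\ge20$. Only the candidates need checking. In Case 1 they contribute at most $Jk$. In Case 2, $\Gamma\le k<p\log\beta$ forces $\alpha<p$, so that $\alpha=1/\eta$ and $\beta=p$. Their contribution is then $dJ\gamma/\eta\le Cp\Gamma\le C\beta k$.

Take $B=\lfloor n/(C_2\beta k)\rfloor$ blocks, translated by successive multiples of $(J+3)u_1$. The assumption on $n$ lets us require $B\ge64$. Put any remaining probability on one atom to the right of all blocks, with propensity $1/2$.

Let $Y_0=0$. Let $Y_1=L:=M\beta^{1/q}$ at the cores and $Y_1=0$ elsewhere. The cores have total probability at most $1/\beta$, so (1) holds. Condition (2) and ignorability are immediate.

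*Good blocks.* Call a block good if all of the following hold.

1. Its core has at least $10k$ treated observations.
2. Its companion has at most $k$ treated observations.
3. Its core has at least $k$ controls, and each filler has at least $k$ observations from each group.
4. For at least $d/2$ indices $g$, some candidate $(g,r)$ has at most $\lambda-\delta$ treated observations.

Suppose first that the counts by atom and group are independent Poisson variables with the same means. The four events are then independent, and each has probability at least $1/2$. For events 1 and 2, an integer Poisson mean is a median. Event 3 fails with probability at most $(2p+1)\exp(-5k)\le1/2$, by Chernoff's bound and $k\ge\Gamma\ge2\log p$. For event 4, (11) and the choice of $J$ show that each index $g$ succeeds independently with probability at least $1-\exp(-1)$.

The total variation distance between $\mathrm{Binomial}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$ (Barbour and Hall, 1984). Given the total count in a block, its allocation is the same under the two models. A block is therefore good with probability at least $1/16-1/B$. The expected number of good blocks other than the first is at least $B/16-2\ge B/32$.

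*The tree.* Suppose there is a good block. Split on $x_1$ just to the left of every good block except the first. The leftmost slab contains the first good block and is left unsplit.

In each other slab, use coordinates relative to its good block and process $g=1,\ldots,d$ in order. If there is a candidate $(g,r)$ as in event 4, select one, cut off $\{x_{2g-1}>r\}$, and then cut off $\{x_{2g}>J+1-r\}$. If there is none, make both cuts at zero.

Each part cut off contains a filler. The first part also contains all atoms of the slab that lie outside the good block. The remaining node $\tau$ contains exactly the core, the companion and $G$ selected candidates, where $p/6\le G\le p/2$. The tree thus belongs to $\mathbb T_k$.

In the node $\tau$,
$$D_\tau=\frac{10kL}{11k+G\lambda},\qquad\widehat\Delta_\tau\ge\frac{10kL}{11k+G(\lambda-\delta)}.$$
In Case 1, $G\lambda\le k$, so $\widehat\Delta_\tau-D_\tau\ge cLG\delta/k\ge cL\sqrt{p\gamma/k}$. The companion gives $P(\tau)\ge k/(n\eta)$.

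In Case 2, $\delta=\lambda=\gamma$ and $G\gamma\ge k/6$, so $\widehat\Delta_\tau-D_\tau\ge cL$. The selected candidates give $P(\tau)\ge p\gamma/(6n\eta)$.

In both cases $\tau$ contributes at least $cL^2p\gamma/(n\eta)$ to $V$. Since $B\ge n/(2C_2\beta k)$,
$$E\sup_{\mathbb T_k}V\ge\frac B{32}\cdot\frac{cL^2p\gamma}{n\eta}\ge\frac{c}{q}\cdot\frac{M^2\Gamma}{k}.\qquad∎$$

## Appendix C. Proofs of Proposition 3, Corollary 4 and Proposition 5.

*Proposition 3.* The first assertion is the triangle inequality in $L_2(P)$. Ignorability gives
$$m_{\tau1}=E_\tau\mu_1+\frac{\mathrm{Cov}_\tau(e,\mu_1)}{\pi_\tau},\qquad m_{\tau0}=E_\tau\mu_0-\frac{\mathrm{Cov}_\tau(e,\mu_0)}{1-\pi_\tau}, \tag{12}$$
and (5) follows. By Cauchy–Schwarz, Hölder's inequality and $\mathrm{Var}_\tau(e)\le1$,
$$\sum_\tau P(\tau)\mathrm{Cov}_\tau(e,\mu_t)^2\le\sum_\tau P(\tau)\mathrm{Var}_\tau(e)E_\tau\mu_t^2\le M^2H_e^{1-2/q}.$$
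This gives the last assertion. ∎

*Corollary 4.* For $f=\phi\circ\mathbf a\in L_2(P)$, we have $EH_f=\frac12E\{f(X)-f(X')\}^2$. This tends to zero when $\phi$ is bounded and uniformly continuous. Such functions are dense in $L_2$ of the law of $\mathbf a(X)$, and both $X$ and $X'$ have law $P$. Hence $EH_f\to0$ for every such $f$, including $e$ and $\Delta$.

Let $\tau$ be the node containing $X$. It follows that $E_\tau\Delta\to\Delta(X)$, $\pi_\tau\to e(X)\in(0,1)$ and $\mathrm{Var}_\tau(e)\to0$ in probability. Also, $E_\tau\mu_t^2$ has mean at most $M^2$. By (12), $D_\tau\to\Delta(X)$ in probability.

We may take $q$ finite. Jensen's inequality gives $E[e(X)\{1-e(X)\}|m_{\tau t}|^q]\le M^q$. Thus $e(X)\{1-e(X)\}\{D_\tau-\Delta(X)\}^2$ is bounded in $L_{q/2}$, and its expectation tends to zero. Finally,
$$R^\circ\le4V^\circ+2\sum_\tau\int_\tau e(1-e)(D_\tau-\Delta)^2dP,$$
so (4) gives $ER^\circ\to0$. Under (2), $R\le2R^\circ/\eta$. ∎

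*Proposition 5.* Let the predictor space be a union of disjoint closed intervals $I_2,J_2,I_3,J_3,\ldots$ in $(0,1]$, ordered from right to left and accumulating only at zero. Let $X$ be uniform within each, with $P(I_i)=c2^{-i}$ and $P(J_i)=c2^{-i^2}$, where $c$ is the normalizing constant. Put $Y_0=0$, and set
$$(e,Y_1)=(2^{-i^2},0)\ \text{ on }I_i,\qquad(e,Y_1)=(1/2,2^i)\ \text{ on }J_i.$$
These functions are continuous on the predictor space, and all moments are finite.

Let $j=\lfloor\sqrt{\log_2n}/2\rfloor$. Divide each interval of index below $j$ into $j$ equal nodes, and put all other intervals in one node $\tau^*$. All diameters within the predictor space tend to zero. For large $n$, each group in each node has expected size at least $\sqrt n$. By Chernoff's bound all these sizes exceed $n^{1/3}$ with probability tending to one. On the exceptional event, use the root alone.

In $\tau^*$, the expected treated count from the intervals $I_i$ is at most $2^{1-j}$ times that from the intervals $J_i$, and the latter diverges. Hence $\widehat\Delta_{\tau^*}\ge2^{j-1}$ with probability tending to one. As $\Delta=0$ on $I_j$,
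$$ER\ge\{1-o(1)\}\,c\,2^{-j}4^{j-1}\to\infty.$$
For $\mathbf a=(e,\Delta)$, the target of Su et al. (2012) is the sample average of $\Delta$ in the node. Since $E_{\tau^*}\Delta\to0$, this average tends to zero in probability in $\tau^*$, and the same divergence follows. ∎

## Appendix D. Proof of Theorem 6.

For a box $\tau$, define
$$b(\tau)=\sum_tE[\{\mu_t(X)-m_{\tau t}\}^2;X\in\tau,T=t].$$
The total $b(\mathcal T)=\sum_\tau b(\tau)$ is at most $2M^2$ and cannot increase under refinement. Since $R^\circ\le2V^\circ+2b(\mathcal T)$, by (4) it suffices to show that $b(\mathcal T)\to0$ in probability for the final tree.

Fix $\epsilon>0$. By additivity, there are finite linear combinations $g_0,g_1$ of the constant function and indicators $1\{x_j\le c\}$ such that $\sum_tE(\mu_t-g_t)^2\le\epsilon$. Let $B\ge1$ bound the sum of all their absolute coefficients. Define $a(\tau)$ like $b(\tau)$, with $g_t(X)$ in place of $m_{\tau t}$. Choose $\delta>0$ so that $P(F)\le3\delta$ implies $\sum_t\int_F\mu_t^2dP\le\epsilon$.

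For an integer $D$ to be fixed below, call a box *active* if
$$P(\tau)\ge\delta2^{-D},\qquad E(Y^2\mid X\in\tau)\le2M^2/\delta,\qquad b(\tau)-a(\tau)\ge\epsilon P(\tau). \tag{13}$$
Expanding the square in $a(\tau)$ gives
$$\sum_tE[(\mu_t-m_{\tau t})(g_t-m_{\tau t});X\in\tau,T=t]\ge\{b(\tau)-a(\tau)\}/2.$$
Constants in the second factor contribute nothing. An active box therefore has a split $(\tau_L,\tau_R)$ and a group $t$ such that
$$|E(Y-m_{\tau t};X\in\tau_L,T=t)|=|E(Y-m_{\tau t};X\in\tau_R,T=t)|\ge\frac{\epsilon P(\tau)}{2B}.$$
By Cauchy–Schwarz, $P(\tau_L)$ and $P(\tau_R)$ are bounded away from zero, uniformly over active boxes. Since $0<e<1$ almost surely, so are the probabilities of both groups in both children.

Boxes form a VC class, so the law of large numbers holds uniformly over boxes for $1$, $Y$ and $Y^2$ in each group. With probability tending to one, the following therefore hold for all active boxes:

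- The split above is allowable.
- The box contains at most $2nP(\tau)$ observations.
- Its fitted variance is at most $\sigma_1^2:=\max(\sigma_0^2,3M^2/\delta)$.
- $\big|\sum_{X_i\in\tau_L,T_i=t}(Y_i-\bar y_{\tau t})\big|\ge n\epsilon P(\tau)/(4B)$.

Keep the parent's fitted parameters in both children, except for the mean of group $t$ in $\tau_L$. Refitting that mean shows that the best split has
$$LRT\ge\kappa nP(\tau),\qquad\kappa=\epsilon^2/(32B^2\sigma_1^2).$$
The constant $\kappa$ does not depend on $D$. For large $n$ the bound exceeds $4\lambda_n$. No terminal node of the final tree can then be active, since restoring its children would lower the pruning criterion.

The statistics $LRT$ are nonnegative, and their sum over internal nodes telescopes. Every tree has log-likelihood at most $-(n/2)\log(2\pi\sigma_0^2)$. Evaluate the root likelihood at zero means, variance $\sigma_0^2$ and propensity $1/2$. This bounds the sum by $\sum_iY_i^2/\sigma_0^2+2n\log2$. With probability tending to one, that is at most $C_3n$, where $C_3=3M^2/\sigma_0^2+2\log2$.

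Fix $D\ge C_3/(\kappa\delta)$. At some depth below $D$, the active nodes of the final tree have total probability at most $\delta$. Truncate the tree at that depth. Its active terminal nodes all lie at that depth, so they have total probability at most $\delta$. The terminal nodes violating the first condition in (13) also have total probability at most $\delta$, as do those violating the second.

These three collections together contribute at most $\epsilon$ to $b$. Every other terminal node has $b(\tau)\le a(\tau)+\epsilon P(\tau)$, for a total of at most $2\epsilon$. The final tree refines the truncated tree. Hence $b(\mathcal T)\le3\epsilon$ with probability tending to one. ∎
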